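# On Exponential Error Growth in Powell's Symmetric Broyden Method for Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moré and Trangenstein proved that Powell's symmetric form of Broyden's method, with unit steps and a safeguard against singular matrices, converges globally and superlinearly on every nonsingular symmetric system $Ax=b$. We show how long this convergence can be delayed. If $\|A^{-1}\|\,\|B_0-A\|_F\le K$, their proof allows $O(K^2)$ steps that fail to halve the error. For large $K$ we construct indefinite systems of order three on which the error grows geometrically for $cK^2$ steps, while Powell's safeguard with threshold at most $1/6$ is never invoked. On positive definite systems of order two with large condition number $\kappa$, growth can last $c\kappa$ steps, and this order is optimal when $\|B_0\|=O(\|A\|)$. Finally, without the safeguard, the error on such systems is amplified by $\exp(c\kappa/\log\kappa)$ with probability bounded away from zero. Here the initial error is isotropic in the energy norm, and $B_0$ is a random diagonal matrix with $\|I-B_0^{-1}A\|\le1/2$.

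## 1. Introduction

Let $F(x)=Ax-b$, where $A$ is symmetric, nonsingular and of order $n$, and suppose that $x^*=A^{-1}b$ is sought by the Powell-symmetric-Broyden (PSB) method [9] with unit steps. Broyden, Dennis and Moré [1] established the local convergence of this method. Moré and Trangenstein [7, Theorem 6.2] showed that on linear systems a safeguarded version converges $Q$-superlinearly from any $x_0$ and any nonsingular symmetric $B_0$. They proved the same for Broyden's unsymmetric method.

The unsymmetric result was soon strengthened. Gay [3] showed that the unmodified Broyden iteration, when it is defined, reaches $x^*$ within $2n$ steps. In this paper we ask how far the symmetric result can be strengthened. The relevant measure of the initial data is

$$K_0=\|A^{-1}\|\,\|B_0-A\|_F .$$

The argument of [7] limits the number of steps that fail to halve the error to $O(K_0^2)$. If no step multiplies the error by more than four, it also bounds the relative error after $N$ steps by $(CK_0/\sqrt N)^N$, and hence by $\exp(C'K_0^2)$. These bounds do not involve $n$, and Gay's theorem suggests that they should be very pessimistic when $n$ is small.

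We show in Section 4 that all three bounds are attained, up to the constants, when $n=3$. These examples are indefinite. For positive definite systems of fixed order the number of bad steps, now measured by step lengths in the energy norm, is only $O(K_0)$. Section 5 shows that this too is attained, with $n=2$.

The starting points in those two sections are chosen with care, but growth is not confined to exceptional data. In Section 6 we take $A=\operatorname{diag}(1,\kappa)$ and a random $B_0$ so accurate that never updating it would halve the error at every step. The initial error is random and isotropic in the energy norm. With probability bounded below independently of $\kappa$, the unmodified PSB method multiplies this error by $\exp(c\kappa/\log\kappa)$ before it converges.

The closest earlier study known to us is Powell's analysis [10] of the BFGS and DFP methods with unit steps on quadratics in two variables. He found that DFP can need very many iterations to correct a poor initial matrix, and we follow him in reducing the iteration to a small recurrence. Upper bounds of the form $(C/\sqrt N)^N$ have been proved for BFGS and DFP by Rodomanov and Nesterov [12] and by Jin and Mokhtari [4], and for Broyden's method by Lin, Ye and Zhang [6]. Among recent lower bounds on quadratics, that of Ding, Jin, Yang and Zhou [2] concerns BFGS with a line search and uses an order that grows with $N$. That of Li, Jiang and Hong [5] holds on an open set of problems but concerns the Barzilai–Borwein method. We know of no earlier example of the growth described here.

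Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For positive definite $A$ we write $\|s\|_A=(s^TAs)^{1/2}$. The letters $c$ and $C$ denote positive constants that may change from one statement to another. All arithmetic is exact.

## 2. The Symmetric Method for Linear Equations

Given $x_0$ and a nonsingular symmetric $B_0$, the method sets $s_k=-B_k^{-1}F(x_k)$, $x_{k+1}=x_k+s_k$, and

$$B_{k+1}=B_k+\theta_k\frac{v_ks_k^T+s_kv_k^T}{\|s_k\|^2}-\theta_k^2\frac{v_k^Ts_k}{\|s_k\|^4}s_ks_k^T,\qquad v_k=F(x_{k+1})-F(x_k)-B_ks_k .$$

It stops if $F(x_k)=0$. The parameters are required to satisfy

$$B_{k+1}\ \text{nonsingular},\qquad |\theta_k-1|\le\hat\theta<1. \tag{2.1}$$

The *unmodified* method has $\theta_k\equiv1$. *Powell's safeguard* with threshold $\sigma\in(0,1)$ takes $\theta_k=1$ whenever this gives $|\det B_{k+1}|\ge\sigma|\det B_k|$. Otherwise it adjusts $\theta_k$, and (2.1) holds with $\hat\theta^2=2\sigma/(1+\sigma)$; see [7, Section 6].

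Put $e_k=x_k-x^*$, $E_k=B_k-A$ and $\rho_k=\|e_{k+1}\|/\|e_k\|$. With $Q_k=I-\theta_ks_ks_k^T/\|s_k\|^2$ we have

$$E_{k+1}=Q_kE_kQ_k,\qquad B_{k+1}s_{k+1}=-Ae_{k+1}=E_ks_k. \tag{2.2}$$

We first record what the proof in [7] yields quantitatively.

**THEOREM 2.1.** *Assume (2.1), and let $\hat K=K_0/(1-\hat\theta^2)^{1/2}$. At most $9\hat K^2$ indices satisfy $\rho_k\ge1/2$. If $\rho_k\le4$ for $k<N$, which is automatic when $K_0\le4/5$, then*

$$\|e_N\|\le(5\hat K/\sqrt N)^N\|e_0\|\le\exp(5\hat K^2)\|e_0\| .$$

*Proof.* Let $\epsilon_k=\|E_ks_k\|/\|s_k\|$. Since $\|Q_k\|\le1$,

$$\|E_{k+1}\|_F^2\le\|E_kQ_k\|_F^2=\|E_k\|_F^2-\theta_k(2-\theta_k)\epsilon_k^2 .$$

By (2.2) and the inequality $\|s_k\|\le\|e_k\|+\|e_{k+1}\|$, we have $\rho_k/(1+\rho_k)\le\|A^{-1}\|\epsilon_k\le K_0$. Hence $\sum_k\rho_k^2/(1+\rho_k)^2\le\hat K^2$, which gives the count. If $\rho_k\le4$ for $k<N$, then $\sum_{k<N}\rho_k^2\le25\hat K^2$. The arithmetic-geometric mean inequality gives the first error bound, and maximizing over $N$ gives the second. ∎

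When $A$ is positive definite, a trace can take the place of the squared Frobenius norm.

**THEOREM 2.2.** *Assume (2.1), and let $A$ be positive definite. At most $14\sqrt n\,K_0/(1-\hat\theta^2)$ indices $k\ge1$ satisfy $\|s_k\|_A>\frac12\|s_{k-1}\|_A$.*

*Proof.* Let $M_0=(E_0^2)^{1/2}$, $M_{k+1}=Q_kM_kQ_k$, and $|v|_k=(v^TM_kv)^{1/2}$. The matrices $M_k\pm E_k$ are positive semidefinite, so $|v^TE_kw|\le|v|_k|w|_k$. Put $g_k=\|A^{-1}\|\,|s_k|_k^2/\|s_k\|^2$. The trace of $M_k$ decreases by $\theta_k(2-\theta_k)|s_k|_k^2/\|s_k\|^2$ at step $k$, and thus

$$\sum_k g_k\le\sqrt n\,K_0/(1-\hat\theta^2).$$

We have $|s_k|_k\le\sqrt{g_k}\,\|s_k\|_A$. Splitting $s_k$ into $Q_{k-1}s_k$ and a multiple of $s_{k-1}$ gives $|s_k|_{k-1}\le(\sqrt{g_k}+2\sqrt{g_{k-1}})\|s_k\|_A$. Now multiply $As_k=E_{k-1}s_{k-1}-E_ks_k$ by $s_k^T$ to obtain

$$(1-g_k)\|s_k\|_A\le(\sqrt{g_k}+2\sqrt{g_{k-1}})\sqrt{g_{k-1}}\,\|s_{k-1}\|_A .$$

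The step length is therefore halved unless $g_k$ or $g_{k-1}$ exceeds $1/7$. ∎

## 3. A Recurrence for the Directions

Both upper bounds rest on the loss suffered by $E_k$ at each step. To keep this loss small we confine all steps to a cone of width $O(\sqrt\varepsilon)$ about the first axis. For $\varepsilon>0$ and $t\in R^{n-1}$ let

$$D=\operatorname{diag}(1,\sqrt\varepsilon,\dots,\sqrt\varepsilon),\qquad u(t)=\begin{pmatrix}1\\t\end{pmatrix},\qquad V(t)=[\,-t,\ I\,].$$

Note that $V(t)u(t')=t'-t$. Given a nonsingular symmetric $\hat A$ and a number $h>0$, put

$$A=D^{-1}\hat AD^{-1},\qquad \hat B(t,L)=\hat A+hV(t)^TLV(t),$$

where $L$ is symmetric of order $n-1$.

**LEMMA 3.1.** *Suppose that $DB_kD=\hat B(t_{k-1},L_k)$, $s_k=\tau_kDu(t_k)\ne0$ and $\theta_k=1$. Let $d_k=t_k-t_{k-1}$. Then $DB_{k+1}D=\hat B(t_k,L_{k+1})$, where*

$$L_{k+1}=R_k^TL_kR_k,\qquad R_k=I-\frac{\varepsilon\,d_kt_k^T}{1+\varepsilon\|t_k\|^2}. \tag{3.1}$$

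*With $f_k=\hat A^{-1}V(t_{k-1})^TL_kd_k$, the errors are*

$$e_{k+1}=-h\tau_kDf_k,\qquad e_k=-\tau_kD\,(u(t_k)+hf_k). \tag{3.2}$$

*If $B_{k+1}$ is nonsingular, and $t_{k+1}$ and the scalar $a_k$ satisfy*

$$\hat B(t_k,L_{k+1})\,u(t_{k+1})=a_kV(t_{k-1})^TL_kd_k, \tag{3.3}$$

*then $s_{k+1}=\tau_{k+1}Du(t_{k+1})$ with $\tau_{k+1}=h\tau_k/a_k$.*

*Proof.* Let

$$\hat Q=D^{-1}Q_kD=I-\frac{u(t_k)\,(1,\ \varepsilon t_k^T)}{1+\varepsilon\|t_k\|^2}.$$

The matrix $V(t_{k-1})\hat Q$ annihilates $u(t_k)$, and its last $n-1$ columns form $R_k$. It therefore equals $R_kV(t_k)$. Since $DE_{k+1}D=\hat Q^T(DE_kD)\hat Q$, this proves (3.1). The other assertions follow from (2.2) and the identity $DE_ks_k=h\tau_kV(t_{k-1})^TL_kd_k$. ∎

Any triple $(t_{-1},t_0,L_0)$ with $\hat B(t_{-1},L_0)$ nonsingular comes from initial data for the method. It suffices to take $B_0=D^{-1}\hat B(t_{-1},L_0)D^{-1}$ and $e_0=-A^{-1}B_0Du(t_0)$.

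When $\varepsilon=0$, the matrix $L_k$ in (3.1) is constant. We shall find periodic solutions of this limiting recurrence and follow them for $c/\varepsilon$ steps. The next lemma makes this possible without any stability assumption. It is a version of the exponentially accurate approximation of slow motions in analytic systems that goes back to Neishtadt [8], and we include a proof for completeness.

**LEMMA 3.2.** *Let $\Phi$ and $g$ be real-analytic near $(v^*,\lambda^*,0)$, and consider the finite-dimensional recurrence*

$$v_{j+1}=\Phi(v_j,\lambda_j,\varepsilon),\qquad \lambda_{j+1}=\lambda_j+\varepsilon g(v_j,\lambda_j,\varepsilon).$$

*Assume that $\Phi(v^*,\lambda^*,0)=v^*$ and that $1$ is not an eigenvalue of $\partial_v\Phi(v^*,\lambda^*,0)$. For every neighborhood $U$ of $(v^*,\lambda^*)$ there is a $c>0$ with the following property. If $0<\varepsilon\le c$ and $|\lambda_0-\lambda^*|\le c$, then for some $v_0$ the points $(v_j,\lambda_j)$ lie in $U$ for $0\le j\le c/\varepsilon$.*

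*Proof.* Take $v^*=0$ and $\lambda^*=0$, and use maximum norms on complex vectors. Let

$$M=(I-\partial_v\Phi(0,0,0))^{-1},\qquad \Xi(v,\lambda,\varepsilon)=v+M(\Phi(v,\lambda,\varepsilon)-v).$$

Both $\Xi$ and $\partial_v\Xi$ vanish at the origin. We can therefore choose $0<r\le R\le1$ and $C\ge1$ so that the following hold for $|v|\le R$, $|\lambda|\le r$ and $0\le\varepsilon\le r$. The maps are holomorphic, the real points $(v,\lambda)$ lie in $U$, and

$$\|\partial_v\Xi\|\le\tfrac14,\qquad|\Xi|\le\tfrac12R,\qquad \|M\|,\ \|M^{-1}\|,\ |g|,\ \|\partial_vg\|,\ \|\partial_v\Phi\|\le C.$$

For a function $\zeta(\lambda)$ define

$$(\mathcal T\zeta)(\lambda)=\Xi(\zeta(\lambda),\lambda,\varepsilon)-M\big[\zeta\big(\lambda+\varepsilon g(\zeta(\lambda),\lambda,\varepsilon)\big)-\zeta(\lambda)\big].$$

Then $M^{-1}(\mathcal T\zeta-\zeta)=\Phi(\zeta,\lambda,\varepsilon)-\zeta(\lambda+\varepsilon g)$, which is the amount by which the graph of $\zeta$ fails to be invariant.

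Let $\zeta$ and $\tilde\zeta$ be holomorphic and bounded by $R$ on $|\lambda|<r'\le r$. On $|\lambda|<r'-8C^2\varepsilon$, Cauchy's estimate bounds the derivatives of $\zeta$, $\tilde\zeta$ and $\zeta-\tilde\zeta$ by their suprema divided by $8C^2\varepsilon$. On $|\lambda|<r'-16C^2\varepsilon$ we thus have

$$|\mathcal T\zeta|\le\tfrac12R+\tfrac18R,\qquad|\mathcal T\zeta-\mathcal T\tilde\zeta|\le\big(\tfrac14+\tfrac18+\tfrac18\big)\sup|\zeta-\tilde\zeta| .$$

Let $J=\lfloor r/(32C^2\varepsilon)\rfloor-1$ and $\zeta=\mathcal T^J0$. This function is real for real $\lambda$. On $|\lambda|<r/2$ it satisfies $|\zeta|\le5R/8$ and $|\mathcal T\zeta-\zeta|\le2^{-J}$, and on $|\lambda|\le r/4$ it satisfies $\|\zeta'\|\le4/r$.

Choose $v_0=\zeta(\lambda_0)$, and put $\delta_j=|v_j-\zeta(\lambda_j)|$. As long as $|v_j|\le R$ and $|\lambda_j|+C\varepsilon\le r/4$,

$$\delta_{j+1}\le(C+4C\varepsilon/r)\delta_j+C2^{-J}\le5C\delta_j+C2^{-J}.$$

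Hence $\delta_j\le(6C)^j2^{-J}$, while $|\lambda_j|\le c+Cj\varepsilon$. If $c$ is small enough, these bounds give $\delta_j\le R/4$ and $|\lambda_j|+C\varepsilon\le r/4$ for all $j\le c/\varepsilon$. The result follows by induction. ∎

## 4. Indefinite Systems of Order Three

**THEOREM 4.1.** *There is an absolute constant $c>0$ such that for every $K>0$ and every integer $N\ge1$ there are nonsingular symmetric matrices $A$, $B_0$ of order three with $K_0\le K$, and a point $x_0\ne x^*$, for which the unmodified method satisfies*

$$\|e_N\|\ge\min\{4/3,\ cK/\sqrt N\}^N\,\|e_0\| .$$

*Moreover, for $0\le k<N$,*

$$\min\{1/2,\ cK/\sqrt N\}\le\rho_k\le4,\qquad|\det B_{k+1}|\ge\tfrac16|\det B_k| .$$

*In particular, Powell's safeguard with $\sigma\le1/6$ produces the same first $N$ steps.*

*Proof.* In Section 3 take

$$\hat A=\begin{pmatrix}0&1&0\\1&0&0\\0&0&-\omega\end{pmatrix},\qquad\omega=\sqrt2-2h .$$

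We shall use $h=\sqrt2$ and values of $h$ near zero. The recurrence (3.1), (3.3) makes sense at $h=0$ as well.

We begin by finding a periodic solution for $\varepsilon=0$ and $L_k\equiv J=\operatorname{diag}(1,-1)$. Write $t_k=(y_k,z_k)$, $\nabla y_k=y_k-y_{k-1}$ and $\nabla z_k=z_k-z_{k-1}$. Equation (3.3) is equivalent to its last two rows together with its inner product with $u(t_k)$, that is, to

$$\begin{aligned}1+h\nabla y_{k+1}&=a_k\nabla y_k,\\ \omega z_{k+1}+h\nabla z_{k+1}&=a_k\nabla z_k,\\ y_k+y_{k+1}-\omega z_kz_{k+1}&=a_k[(\nabla y_k)^2-(\nabla z_k)^2].\end{aligned} \tag{4.1}$$

Impose $y_{k+2}=y_k$, $z_{k+2}=-z_k$ and $a_{k+2}=a_k$. This leaves six equations, those for $k=0,1$, in six unknowns. Put $d=y_1-y_0$, $z_{-1}=\alpha$ and $z_0=m\alpha$, with $d,m,\alpha\ne0$. The first line of (4.1) gives $a_k=-h-(-1)^k/d$. The second line then becomes

$$\sqrt2\,d=m-1=1+1/m .$$

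We take the simple root $m=1+\sqrt2$, so that $d=1$. The third line now reads

$$y_0+y_1=-\omega m\alpha^2-(1+h)(1-2\alpha^2)=\omega m\alpha^2+(1-h)(1-2m^2\alpha^2).$$

The second equality reduces to $(m+1)\alpha^2=1$, and the first then gives $y_0+y_1=h-\sqrt2$. Taking $\alpha>0$, we have a solution with

$$y_k=\frac{h-\sqrt2-(-1)^k}{2},\qquad z_k^2=1+\frac{(-1)^k}{\sqrt2},\qquad a_k=-h-(-1)^k. \tag{4.2}$$

Each stage of this elimination solved a nonsingular linear equation or selected a simple root. The Jacobian of the six equations is therefore nonsingular at this solution.

For $t=(y,z)$, evaluating the form $\hat B(t,J)$ on $u(t)$ and the last two coordinate vectors gives

$$\det\hat B(t,J)=\det\begin{pmatrix}2y-\omega z^2&1&-\omega z\\1&h&0\\-\omega z&0&-\omega-h\end{pmatrix}=(\omega+h)(1-2hy)+h^2\omega z^2 .$$

Along (4.2) this becomes

$$\det\hat B(t_k,J)=(1-h^2)\big(\sqrt2+h+(-1)^k\sqrt2\,h\big). \tag{4.3}$$

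Let $h^*$ be $0$ or $\sqrt2$. At $h=h^*$ none of $\omega$, $a_k$ and (4.3) vanishes. Near the periodic solution, (3.1) and (3.3) therefore define a map

$$(t_{k-1},t_k,L_k)\mapsto(t_k,t_{k+1},L_{k+1})$$

that is analytic in the state, in $h$ and in $\varepsilon$. It commutes with the reflection $(t,t',L)\mapsto(Jt,Jt',JLJ)$.

We apply Lemma 3.2 to two steps of this map followed by the reflection. The variable $\lambda$ consists of $h$ and the diagonal entries of $L$. By (3.1), these change by $\varepsilon$ times an analytic function. The variable $v$ consists of the two vectors $t$ and the off-diagonal entry of $L$, and the periodic solution supplies the fixed point.

To check the eigenvalue condition, suppose that a vector is fixed by $\partial_v\Phi$. At $\varepsilon=0$ the map only changes the sign of the off-diagonal entry, so that component of the vector is zero. The remaining components give a solution of the linearized six equations, so they are zero too.

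Lemma 3.2 now provides a $c_0\in(0,1)$ with the following property. If $\varepsilon=c_0/N$, and either $h=\sqrt2$ or $0<h\le c_0$, then some solution of (3.1), (3.3) stays within a prescribed distance of the corresponding periodic solution for $0\le k\le N$. By Lemma 3.1, this solution describes a run of the unmodified method. The estimates below hold when the prescribed distance and $c_0$ are sufficiently small absolute constants.

By (4.3), the quotients $\det B_{k+1}/\det B_k$ are close to $1$ when $h$ is small, and close to $3\pm2\sqrt2$ when $h=\sqrt2$. Since $3-2\sqrt2>1/6$, the determinant condition holds.

On the periodic solution the first component of $f_k$ is $\nabla y_k=-(-1)^k$. By (3.2), $\rho_k/h$ is thus close to $1/|1-(-1)^kh^*|$. For small $h$ we get $h/2\le\rho_k\le2h$. For $h=\sqrt2$ the ratio $\rho_k$ is close to $2+(-1)^k\sqrt2$, so

$$3.3\le\rho_k\le4\quad(k\text{ even}),\qquad0.55\le\rho_k\le1\quad(k\text{ odd}).$$

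In this case $\|e_k\|\ge(4/3)^k\|e_0\|$ for all $k\le N$.

It remains to choose $h$. The eigenvalues of $A$ are $\pm\varepsilon^{-1/2}$ and $-\omega/\varepsilon$, with $|\omega|\ge1$. Hence $\|A^{-1}\|=\sqrt\varepsilon$. Also

$$\|E_0\|_F\le h\varepsilon^{-1}(1+\varepsilon\|t_{-1}\|^2)\|L_0\|_F\le2h/\varepsilon .$$

Thus $K_0\le K$ whenever $h\le\bar h=\frac12K\sqrt{c_0/N}$. If $\bar h\ge\sqrt2$, take $h=\sqrt2$. Otherwise take $h=c_0\bar h/2$. The theorem follows with $c=c_0^{3/2}/8$. ∎

In the examples with $h=\sqrt2$ we have $\|B_0\|\le3\|A\|$, and the condition number of $A$ is $\kappa=\sqrt{2/\varepsilon}$. The growth therefore lasts for a multiple of $\kappa^2$ steps although $B_0$ is no larger in order than $A$.

**COROLLARY 4.2.** *Fix $n\ge3$ and use Powell's safeguard with $\sigma\le1/6$. For runs of order $n$ with $K_0\le K$, the following statements hold with an absolute constant $c>0$.*

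*(a) For large $K$, the greatest possible number of indices with $\rho_k\ge1/2$ lies between $cK^2$ and $13K^2$.*

*(b) For large $K$, the supremum of $\|e_N\|/\|e_0\|$, over all $N$ and all runs with $\rho_0,\dots,\rho_{N-1}\le4$, lies between $\exp(cK^2)$ and $\exp(7K^2)$.*

*(c) For $K\le4/5$ and each $N\ge1$, the supremum of $\|e_N\|/\|e_0\|$ lies between $(cK/\sqrt N)^N$ and $(6K/\sqrt N)^N$.*

*Proof.* The upper bounds follow from Theorem 2.1, since $\hat\theta^2\le2/7$. For the lower bounds, border $A$ and $B_0$ in Theorem 4.1 by the block $\|A\|I$, and extend $e_0$ by zeros. In (a) and (b), take $N$ to be the integer part of a sufficiently small multiple of $K^2$. ∎

## 5. Positive Definite Systems of Order Two

From now on let $A=\operatorname{diag}(1,\kappa)$ and $\varepsilon=1/\kappa$, so that $\hat A=I$, and take $h=1$. For $w=(p,q,\lambda)$ put

$$G=1+pq,\qquad H=q-p,\qquad Z=p-\lambda H,\qquad\Delta=1+\lambda(1+q^2).$$

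The equation

$$1+pr+\lambda(p-q)(r-q)=0 \tag{5.1}$$

has the solution $r=q-G/Z$. Define

$$\Psi(w)=(-q,-r,\lambda),\qquad\Theta(w)=\Big(p,\ q,\ \lambda\Big[1-\frac{\varepsilon qH}{1+\varepsilon q^2}\Big]^2\Big),\qquad T=\Theta\circ\Psi .$$

These maps are birational. For $\Psi$ this holds because (5.1) is symmetric in $p$ and $r$.

With a point $w_0=(p,q,\lambda)$ and a number $\tau_0\ne0$ we associate the initial data

$$B_0=\operatorname{diag}(\beta_1,\beta_2\kappa),\qquad e_0=-\tau_0D\begin{pmatrix}\beta_1\\ \beta_2q\end{pmatrix}, \tag{5.2}$$

where

$$\beta_2=1+\lambda\frac{(1+\varepsilon q^2)^2}{1-\varepsilon^2pq^3},\qquad\beta_1=1-(\beta_2-1)pq. \tag{5.3}$$

Let $w_k=T^kw_0$, and write $G_k$, $H_k$, $\Delta_k$ for the values of $G$, $H$, $\Delta$ at $w_k$.

**LEMMA 5.1.** *Let $\beta_1\beta_2q\ne0$, and put $t_{-1}=p$ and $t_0=q$. As long as $\lambda HZ\Delta$ does not vanish at the points $w_k$, the unmodified method started from (5.2) is defined and satisfies*

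$$s_k=\tau_kDu(t_k),\qquad DB_{k+1}D=\hat B(t_k,L_{k+1}),\qquad w_k=\big((-1)^kt_{k-1},\,(-1)^kt_k,\,L_{k+1}\big).$$

*Moreover, $\det B_{k+1}=\kappa\Delta_k$, and*

$$\tau_1G_1=(\beta_2-1)qH_0\tau_0,\qquad\tau_{k+1}G_{k+1}=L_kH_k^2\tau_k\quad(k\ge1). \tag{5.4}$$

*Proof.* From (5.2) and (5.3), $s_0=\tau_0Du(q)$ and $DE_0D=(\beta_2-1)\operatorname{diag}(-pq,1)$. Hence $DE_0s_0=\tau_0(\beta_2-1)qV(p)^T$.

The symmetric matrix $DE_1D$ annihilates $u(q)$, so it equals $L_1V(q)^TV(q)$, where $L_1$ is its last diagonal entry. The last column of $D^{-1}Q_0D$ is $(-\varepsilon q,1)^T/(1+\varepsilon q^2)$, and (5.3) gives $L_1=\lambda$. Lemma 3.1 applies from $k=1$ onward, and (3.1) is the map $\Theta$.

At each step $DE_ks_k$ is a nonzero multiple of $V(t_{k-1})^T$, which spans the orthogonal complement of $u(t_{k-1})$. By (2.2), the next direction is therefore determined by

$$u(t_{k-1})^T\hat B(t_k,L_{k+1})\,u(t_{k+1})=0 .$$

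This is (5.1). The alternating signs in $w_k$ cause no change, because (5.1) and the factor in $\Theta$ are even in $(p,q,r)$. Direct calculation gives $\det\hat B(q,\lambda)=\Delta$. Finally, (5.4) follows on multiplying $DB_{k+1}s_{k+1}=DE_ks_k$ by $u(t_k)^T$. ∎

For $-1/2<\lambda<-1/4$, the map $\Psi$ has a fixed point. This point, and the derivative of $\Psi$ with respect to $(p,q)$ there, are

$$p=-q=(-1-4\lambda)^{-1/2},\qquad\begin{pmatrix}0&-1\\1&-4\lambda/(1+2\lambda)\end{pmatrix}. \tag{5.5}$$

The matrix has determinant one and trace greater than two, so neither eigenvalue lies on the unit circle.

**THEOREM 5.2.** *There is a $c>0$ such that for all large $\kappa$ and $A=\operatorname{diag}(1,\kappa)$ the following holds. For some $x_0\ne x^*$ and some $B_0=\operatorname{diag}(\beta_1,\beta_2\kappa)$ with $\beta_1,\beta_2\in[1/4,1]$, the unmodified method satisfies*

$$\|e_k\|\ge3^{k-1}\|e_0\|,\qquad\|s_k\|_A>\|s_{k-1}\|_A,\qquad|\det B_k|\ge\tfrac16|\det B_{k-1}|$$

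*for $1\le k\le c\kappa$.*

*Proof.* Apply Lemma 3.2 to $T$ at the fixed point (5.5) with $\lambda=-2/5$. At this point $p^2=5/3$, $H=-2p$, $Z=p/5$, $G=-2/3$ and $\Delta=-1/15$. We obtain an orbit that stays in a prescribed neighborhood of this point for $c\kappa$ steps.

By (5.3), $(\beta_1,\beta_2)$ is close to $(1/3,3/5)$. The first determinant quotient is thus close to $1/3$ in modulus, and the later ones are close to $1$. By (5.4), $|\tau_1/\tau_0|$ is close to $2$ and the later quotients $|\tau_{k+1}/\tau_k|$ are close to $4$. Since $\|s_k\|_A=|\tau_k|(1+t_k^2)^{1/2}$, the step lengths increase. Finally, $\rho_0$ is close to $(1-\beta_1)/\beta_1$, and so to $2$. For $k\ge1$, (3.2) shows that $\rho_k$ is close to $|\lambda pH|/|1-\lambda pH|=4$. ∎

Here $K_0\le\kappa$, so the count in Theorem 2.2 has the right order for $n=2$.

## 6. Growth with Positive Probability

The fixed point (5.5) is unstable, and most nearby orbits leave it quickly. We now show that many orbits keep returning to it.

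**THEOREM 6.1.** *There is a $c>0$ such that for all large $\kappa$ the following holds. Let*

$$A=\operatorname{diag}(1,\kappa),\qquad B_0=\operatorname{diag}(\beta_1,\beta_2\kappa),\qquad e_0=A^{-1/2}\xi,$$

*where $\beta_1,\beta_2$ are uniform on $[2/3,3/2]$, $\xi$ is uniform on the unit circle, and the three are independent. Then the unmodified method is almost surely defined for all $k$. With probability at least $c$, there is an index $k\ge c\kappa/\log\kappa$ such that*

$$\|e_k\|\ge(4/3)^k\|e_0\| .$$

All these data satisfy $\|I-B_0^{-1}A\|\le1/2$, and by [7, Theorem 6.2] almost all of the runs eventually converge superlinearly.

The proof rests on two conservation laws. They show that $\Psi$ is an integrable map of the type introduced by Quispel, Roberts and Thompson [11]. Put

$$\gamma=1+\lambda,\qquad W=\gamma(G-\lambda H^2)-1,\qquad\eta=\frac{W}{GH},\qquad d\mu=\frac{dp\,dq\,d\lambda}{|\lambda GH|}.$$

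**LEMMA 6.2.** *The map $\Psi$ preserves the function $\eta$. The maps $\Psi$, $\Theta$ and $T$ preserve the measure $\mu$.*

*Proof.* Let primes denote values at $(q,r,\lambda)$. From $r=q-G/Z$ we find

$$H'=-G/Z,\qquad G'=-H\Delta/Z,\qquad\partial r/\partial p=\Delta/Z^2 .$$

Thus $G'H'=GH\,\partial r/\partial p$, and $\Psi$ preserves $\mu$. For fixed $(p,q)$ the map $\Theta$ multiplies $\lambda$ by a constant, so it preserves $\mu$ as well. Next,

$$-Z^2W'=\gamma H\Delta Z+\gamma\lambda G^2+Z^2=\Delta W .$$

To check the last equality, substitute $Z=q-\gamma H$ and $G=1+q^2-qH$. Both sides become $\Delta[\gamma(1+q^2)-1-\gamma qH-\gamma\lambda H^2]$. Hence $\eta'=-\eta$. Changing the signs of the first two coordinates reverses $H$ and leaves $G$ and $W$ fixed, so $\eta\circ\Psi=\eta$. ∎

**LEMMA 6.3.** *There is a closed rectangle $\mathcal R$ of pairs $(\eta,\lambda)$, independent of $\varepsilon$ and with $|\lambda+0.3|\le0.01$, such that the set*

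$$\Omega=\{w:\ |H|\le\sqrt{20},\ (\eta(w),\lambda)\in\mathcal R\}$$

*has the following properties.*

*(a) It is bounded, has finite $\mu$-measure, and is invariant under $\Psi$ up to a null set.*

*(b) The function $\phi=\log|\lambda H^2/G|$ is $\mu$-integrable on $\Omega$. The averages $M^{-1}\sum_{j<M}\phi\circ\Psi^j$ converge in $L^1(\Omega,\mu)$ to a function that is at least $\log1.4$.*

*(c) The set $X=\{w\in\Omega:Tw\notin\Omega\}$ satisfies $\mu(X)=O(\varepsilon\log(1/\varepsilon))$.*

*(d) The set $S=\{w\in\Omega:1/4\le H\le1/2\}$ has positive measure, and $0.3\le pq\le0.5$ on $S$.*

*Proof.* We first describe the level curves of $\eta$. Put $m=p+q$, so that $4G=m^2-H^2+4$. For a constant $\eta$,

$$4(W-\eta GH)=(\gamma-\eta H)m^2-P(H), \tag{6.1}$$

where

$$P(H)=\eta H(4-H^2)+\gamma(1+4\lambda)H^2-4\lambda .$$

Let $\lambda=-0.3$ and $0<\eta<\eta^*=1/(20\sqrt5)$. Then $P(H)=\eta H(4-H^2)-0.14H^2+1.2$, and

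$$P(\pm\sqrt{20})<0,\qquad P(H)>0\ \text{ for }|H|\le2.3,\qquad\gamma-\eta H>\tfrac12\ \text{ for }|H|\le\sqrt{20}. \tag{6.2}$$

These inequalities persist for nearby $(\eta,\lambda)$. They imply that $P$ has one root below $-\sqrt{20}$ and two simple roots $H_-<0<H_+$ in $(-\sqrt{20},\sqrt{20})$. The part of the curve $W=\eta GH$ in the strip $|H|\le\sqrt{20}$ is therefore the oval

$$\Gamma:\qquad m=\pm\big[P(H)/(\gamma-\eta H)\big]^{1/2},\qquad H_-\le H\le H_+ .$$

On $\Gamma$ we have

$$G=\frac{1+\gamma\lambda H^2}{\gamma-\eta H},\qquad\phi=\log\left|\frac{\lambda H^2(\gamma-\eta H)}{1+\gamma\lambda H^2}\right|. \tag{6.3}$$

The zeros of $G$ are simple and lie near $H=\pm2.18$, where $P>0$. Since $dp\,dq=\frac12dm\,dH$ and $\partial\eta/\partial m=m(\gamma-\eta H)/(2GH)$, on each of the halves $m>0$ and $m<0$ we have

$$d\mu=d\nu\,d\eta\,\frac{d\lambda}{|\lambda|},\qquad d\nu=\frac{dH}{\sqrt{(\gamma-\eta H)P(H)}} . \tag{6.4}$$

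The measure $\nu$ on $\Gamma$ is finite. The singularities of $\phi$ are logarithmic and lie away from $H_\pm$. Hence $\nu(\Gamma)$, $\int|\phi|\,d\nu$, and the mean $\bar\phi(\eta,\lambda)$ of $\phi$ with respect to $\nu$ are finite and continuous in $(\eta,\lambda)$.

We now choose $\mathcal R$. At $\lambda=-0.3$ and $\eta=\eta^*$,

$$P(H)=\eta^*(H+\sqrt{20})^2(6/\sqrt5-H).$$

As $\eta$ increases to $\eta^*$, Fatou's lemma shows that $\nu(\Gamma)\to\infty$. Outside any neighborhood of $H=-\sqrt{20}$, the integral of $1+|\phi|$ stays bounded. Thus $\bar\phi$ tends to the value of $\phi$ in (6.3) at $H=-\sqrt{20}$, which is $\log1.5$. Fix $\eta_0<\eta^*$ with $\bar\phi(\eta_0,-0.3)>\log1.4$. Let $\mathcal R$ be a small rectangle about $(\eta_0,-0.3)$ on which this inequality and (6.2) hold. Then $\Omega$ is bounded, $\mu(\Omega)$ is finite, and $\phi$ is integrable on $\Omega$. If $\mathcal R$ is small enough, (6.3) gives $1.3\le G\le1.5$ on $S$. Together with (6.4), this proves (d).

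To prove invariance, let $(p,q)\in\Gamma$. For fixed $q$, the expression (6.1) is a polynomial in $p$ of degree at most two. It is positive at both edges of the strip and has a zero inside. Its leading coefficient is therefore positive, and both of its zeros lie in the strip. Exchanging the two zeros is a continuous involution of $\Gamma$.

By the proof of Lemma 6.2, $\eta(r,q,\lambda)=\eta(p,q,\lambda)$. For almost every $w$, the involution is thus $(p,q)\mapsto(r,q)$. The map $(r,q)\mapsto(-q,-r)$ preserves $H$ and reverses $m$, so it also maps $\Gamma$ onto itself. Apart from a null set, $\Psi$ therefore acts as a homeomorphism on each oval. This proves (a).

By Lemma 6.2 and (6.4), this homeomorphism preserves $\nu$ for almost every $(\eta,\lambda)$. When arcs are measured by $\nu$, it is then a rotation or a reflection of a circle, so it is either periodic or ergodic. Suppose that it were periodic for a set of $(\eta,\lambda)$ of positive measure. Some iterate of the rational map $\Psi$ would then be the identity on a set of positive measure, and hence identically. This contradicts (5.5). Almost every oval is therefore ergodic, and by the ergodic theorem the averages in (b) converge in $L^1$ to $\bar\phi$. This proves (b).

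For (c), it is enough by (a) to estimate the measure of the points of $\Omega$ that $\Theta$ maps outside $\Omega$. On $\Omega$, the map $\Theta$ leaves $p$ and $q$ fixed and changes $\lambda$ by $O(\varepsilon|H|)$. It therefore changes $\eta$ by $O(\varepsilon/|G|)$. A point can leave only if $\lambda$ is within $C\varepsilon$, or $\eta$ is within $C\varepsilon/|G|$, of an end of its interval.

By (6.4), the first possibility has measure $O(\varepsilon)$. So does the second, outside fixed small neighborhoods of the two values of $H$ at which $G$ vanishes. Inside these neighborhoods the density in (6.4) is bounded. There $|G|$ is comparable to the distance $\delta$ from $H$ to the zero, whose position does not depend on $\eta$. The remaining contribution is at most

$$C\int_0^1\min\{1,\varepsilon/\delta\}\,d\delta=O(\varepsilon\log(1/\varepsilon)).\qquad∎$$

*Proof of Theorem 6.1.* By (5.2), $\xi=-\tau_0(\beta_1,\beta_2q)^T$. Together with (5.3), this gives a birational correspondence between $w_0$ and $(\beta_1,\beta_2,\xi_2/\xi_1)$. Since $T$ is birational, the hypotheses of Lemma 5.1 hold for all $k$ almost surely. This proves the first assertion.

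Extend $\phi$ by zero outside $\Omega$. Define

$$\psi(w)=\max\Big\{0,\ \log1.4-\frac1M\sum_{j<M}\phi(T^jw)\Big\}\quad(w\in\Omega),$$

and let $\psi=0$ elsewhere. For fixed $j$, the functions $\phi\circ T^j$ converge to $\phi\circ\Psi^j$ almost everywhere on $\Omega$ as $\varepsilon\to0$. They are uniformly integrable because $T$ preserves $\mu$, so they also converge in $L^1(\Omega,\mu)$. By Lemma 6.3(b), we can therefore fix $M$ so that

$$\int\psi\,d\mu\le\mu(S)/100$$

for all small $\varepsilon$.

By Lemma 6.3(c), there is a multiple $N$ of $M$ with $N\ge c\kappa/\log\kappa$ and $N\mu(X)\le\mu(S)/4$. A point of $S$ whose orbit leaves $\Omega$ within $N$ steps lies in $T^{-k}X$ for some $k<N$. Such points have total measure at most $\mu(S)/4$. By the invariance of $\mu$ and Markov's inequality, the set on which

$$\frac MN\sum_{i<N/M}\psi(T^{iM}w)>0.04$$

also has measure at most $\mu(S)/4$. There remains a set $S'\subset S$ with $\mu(S')\ge\mu(S)/2$ on which $w_0,\dots,w_N\in\Omega$ and

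$$\sum_{k<N}\phi(w_k)\ge(\log1.4-0.04)N\ge0.29N .$$

Let $w_0\in S'$. By (5.4),

$$|\tau_NG_N|=|\tau_1G_1|\,\Big|\frac{L_1}{L_N}\Big|\,\exp\sum_{k=1}^{N-1}\phi(w_k).$$

On $S$ the function $\phi$ is bounded, and $|q|$, $|H|$ and $|\tau_0|$ are bounded away from zero. By (5.4), so is $|\tau_1G_1|$. On $\Omega$ the quantities $|G|$, $|\lambda|$ and $1/|\lambda|$ are bounded. Consequently

$$\|e_N\|+\|e_{N+1}\|\ge\|s_N\|\ge|\tau_N|\ge c\exp(0.29N).$$

Since $\|e_0\|\le1$ and $\log(4/3)<0.29$, the required growth occurs at $k=N$ or $k=N+1$ when $\kappa$ is large.

It remains to bound the probability of $S'$. For $w_0\in S$ and small $\varepsilon$, (5.3) gives $0.68\le\beta_2\le0.72$ and $1\le\beta_1\le1.2$. The quotient $\xi_2/\xi_1=\beta_2q/\beta_1$ is bounded. The probability density of $(\beta_1,\beta_2,\xi_2/\xi_1)$ is therefore bounded below on the image of $S$. The modulus of the Jacobian of the correspondence tends uniformly on $S$ to $|\lambda q|\beta_2/\beta_1$, which is bounded away from zero. The density of $\mu$ is bounded above on $S$. Hence the probability of $S'$ is at least a fixed multiple of $\mu(S')\ge\mu(S)/2$. ∎

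## 7. Concluding Remarks

The two global convergence theorems of [7] have nearly the same proof, but that proof is of very different accuracy in the two cases. For Broyden's update it overlooks finite termination. For the symmetric update, Corollary 4.2 shows that it gives the correct worst-case orders as soon as $n=3$. The examples depend on $N$, and we do not assert that a single run attains the rate in Corollary 4.2(c) for all $N$.

All our results concern unit steps. They do not apply to implementations with a line search or a step bound, but they show that such devices can be needed even for a positive definite linear system with an accurate initial matrix.

Three questions remain open. We do not know whether a delay of order $K^2$ is possible when $n=2$. We do not know whether the logarithm in Theorem 6.1 can be removed; it enters only through Lemma 6.3(c). Finally, Theorems 4.1 and 5.2 cover Powell's safeguard with $\sigma\le1/6$, but Theorem 6.1 does not, because its runs can pass near singular matrices. It would be useful to know whether the safeguard makes exponential growth improbable.
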